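\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RO}{\mathrm{RO}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Nonanticipative certificates and a polylogarithmic approximation for multistage robust linear optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multistage robust linear problems with fixed recourse and two-sided constraints (equations, intervals, and bounds on sums of absolute values) are considered. We construct a nonanticipative policy, computed from convex programs of polynomial size, whose worst-case cost is within a polylogarithmic factor of the fully adjustable optimum. Affine decision rules can lose the square root of the dimension. The uncertainty set may be any product of stagewise sets. It may also couple the periods: polytopes given by their vertices, symmetric polytopes, packing polytopes and intersections of concentric ellipsoids are all allowed. The key is a convex certificate, attached to a single path, which is necessary for robust feasibility and, up to the same factor, sufficient for a nonanticipative policy to succeed on that path. As a consequence, the scenario-with-certificates approach yields implementable policies from a number of paths that is independent of the horizon and of the recourse dimension, for any joint distribution. For product sets the factor is cubic in the logarithm of the problem size, and this order is optimal for methods based on so few paths.
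\end{abstract}

\section{Introduction}

When uncertainty is revealed over time, a robust decision is a policy: each action may use the past observations, and the constraints must hold whatever comes next. The adjustable robust counterpart of \cite{BGGN} expresses this requirement exactly, but it is intractable in general. The central question is how much of its value can be recovered without enumerating a scenario tree.

The usual answer is to restrict the policy to decision rules. Affine rules are optimal for some one-dimensional problems \cite{BIP}. For two-stage covering problems they lose a factor of the order of the square root of the dimension \cite{BG}, and piecewise affine rules attain the same order for many stages \cite{TWS}. Better factors are known for covering problems with symmetric stagewise sets \cite{BGS} and, for two stages, with packing sets \cite{EFG}. These analyses use the fact that covering more than the demand is harmless. They do not apply when a quantity must stay between two bounds. That case includes peak-to-peak control, where nonlinear controllers can beat linear ones \cite{St} and optimal ones are built from set recursions in the state space \cite{Sh}.

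A second answer is constraint sampling \cite{CC,CG}. Combined with decision rules, it needs a sample that grows with the number of basis functions \cite{VKR}. Maggioni, Bertocchi, Dabbene and Tempo \cite{MBDT} proposed to remove the rules by means of the scenario-with-certificates approach of \cite{FDTZS}. Each sampled path receives its own recourse variables, and the sample size depends only on the number of design variables. However, the event whose probability they control is that a feasible recourse exists for the whole path. With three or more stages, this recourse may anticipate the future (Example~\ref{ex:gap}). The later work \cite{MDP} samples a tree instead, whose size is exponential in the horizon.

This paper shows that, for two-sided constraints, nonanticipativity can be certified one path at a time at a polylogarithmic price. There are three consequences.
\begin{itemize}
\item The fully adjustable problem has a tractable policy with a polylogarithmic approximation factor, even when the uncertainty set couples the periods and the optimal policy uses this coupling to predict the future (Theorem~\ref{th:main}). To our knowledge no subpolynomial factor has been published for this class.
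\item The horizon-free sample size of \cite{MBDT} holds for a policy that can be implemented (Theorem~\ref{th:swc}).
\item For product sets, which are the setting of \cite{MBDT}, our factor has the best possible order among path-sampling methods (Theorem~\ref{th:lower}).
\end{itemize}
The policy has two separate parts: a forecaster that sees only the uncertainty set, and a controller that sees only the constraints and the forecasts.

Several ideas come from elsewhere. The dyadic windows are those of the Rademacher--Menshov inequality. The necessity of the certificate is a bound on the Rademacher projection, as in the theory of $K$-convexity \cite{Pi}. Lemma~\ref{le:path} is a deterministic square-function inequality in the spirit of \cite{BS}, and martingale inequalities were turned into online algorithms in \cite{FRS}. Exponential prices and the halving adversary come from online load balancing \cite{AAFPW,ANR}. The lower bound also uses the triangular truncation of the Hilbert matrix \cite{KP}.

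Section~\ref{s:form} formulates the problem and gives the positive results. Section~\ref{s:lower} contains the lower bounds. Section~\ref{s:inv} returns to the inventory problem of \cite{MBDT}, and Section~\ref{s:conc} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{s:form}

\subsection{Notation}

A design vector $\theta$ is first chosen in a closed convex set $\Theta\subseteq\R^{n_0}$. In period $t=1,\dots,H$, a vector $\xi^t$ is observed and a decision vector $x^t$ is then taken. The path $\xi=(\xi^1,\dots,\xi^H)$ lies in a set $\Xi$. A policy is \emph{nonanticipative} if $x^t$ depends only on $\xi^1,\dots,\xi^t$. The residual
\[
z(\theta,x,\xi):=b(\theta)+\sum_{t=1}^H A^tx^t+B\xi\in(\R^m)^K
\]
consists of $K$ blocks $z_k\in\R^m$, and the multistage robust problem is
\begin{equation}\label{eq:RO}
\RO:=\inf\bigl\{c^\top\theta:\ \theta\in\Theta,\ x(\cdot)\text{ nonanticipative},\
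\|z_k(\theta,x(\xi),\xi)\|_1\le d_k(\theta)\ \ \forall k,\ \forall\xi\in\Xi\bigr\}.
\end{equation}
Here $b$ and $d_k$ are affine, and $d_k\ge0$ on $\Theta$. A block with $d_k=0$ is a system of equations, such as the dynamics. A block with one nonzero row is an interval constraint. A longer block bounds an additive cost or a shared resource. Let
\[
\W_t:=\sum_{s\ge t}\operatorname{range}A^s,\qquad L:=\lfloor\log_2H\rfloor+1,\qquad \Lambda:=3+\ln m .
\]
The subspace $\W_t$ contains the corrections still available in period $t$. Products, squares, square roots, absolute values and inequalities of vectors are taken entrywise. Convex programs are assumed to be solved exactly, together with their multipliers.

The \emph{level} $\ell(t)\in\{0,\dots,L-1\}$ of a period $t$ is the largest $\ell$ such that $2^\ell$ divides $t$. Let $T_\ell$ be the set of periods of level $\ell$, and put
\[
t^-:=t-2^{\ell(t)},\qquad t^+:=\min\{t+2^{\ell(t)}-1,H\}.
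\]
The \emph{window} of $t$ is $\{t,\dots,t^+\}$. Binary expansion gives three facts.
\begin{itemize}
\item[(W1)] If $t<t'$ have the same level, then $t'\ge t^++2$.
\item[(W2)] The windows containing $s$ are those of the nonzero terms of $s,s^-,(s^-)^-,\dots$
\item[(W3)] Each set $\{t,\dots,H\}$ is a disjoint union of windows of distinct levels.
\end{itemize}

\subsection{Robust problem with certificates}

A certificate that merely solves the problem along its own path says little about policies.

\begin{example}\label{ex:gap}
Minimize $\gamma$ subject to $|x^1-\xi^2|\le\gamma$, where $\xi^1$ is uniform on $[0,1]$ and $\xi^2$ is an independent random sign. Sampled paths almost surely have distinct values of $\xi^1$. The program of \cite{MBDT} therefore returns $\gamma=0$ for every sample size, and its violation probability is zero. Yet $\RO=1$, and every nonanticipative policy costs at least $1$ with probability at least $1/2$. In particular, the sampled values need not converge to $\RO$.
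\end{example}

Our certificates respond to revisions of a forecast. A \emph{forecaster} starts from a fixed path $\hat\xi_0=\bar\xi\in\Xi$. From $\xi^1,\dots,\xi^t$ it computes a whole path $\hat\xi_t$ that agrees with $\xi$ in periods $1,\dots,t$. Thus $\hat\xi_H=\xi$.

\begin{definition}\label{de:dist}
A forecaster has \emph{distortion} $\kappa\ge2$ if, for every $\xi\in\Xi$ and every level $\ell$, there is a map $\sigma\mapsto\xi(\sigma)$ from $\{-1,1\}^{T_\ell}$ to $\Xi$ such that, for each $t\in T_\ell$:
\begin{itemize}
\item[(i)] the periods of $\xi(\sigma)$ before $t$ do not depend on $\sigma_t$;
\item[(ii)] $\hat\xi_{t^+}-\hat\xi_{t-1}=\kappa_t\,\E[\sigma_t\xi(\sigma)]$ for some $\kappa_t\in(0,\kappa]$, where $\sigma$ is uniform.
\end{itemize}
\end{definition}

Such forecasters are constructed in the next two subsections. Fix one of them.

\begin{definition}
A \emph{nominal plan} for $\theta$ is a vector $\bar x$ with $\|z_k(\theta,\bar x,\bar\xi)\|_1\le d_k(\theta)$ for all $k$. A \emph{certificate} for $(\theta,\xi)$ is a sequence $\zeta^1,\dots,\zeta^H$ such that, for all $t$, $k$ and $\ell$,
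\begin{equation}\label{eq:cert}
\zeta^t\in B(\hat\xi_{t^+}-\hat\xi_{t-1})+\W_t,\qquad
\sum_{i=1}^m\Bigl(\sum_{t\in T_\ell}(\zeta^t_{ki})^2\Bigr)^{1/2}\le\tfrac32\kappa\sqrt\Lambda\,d_k(\theta).
\end{equation}
\end{definition}

These are second-order cone constraints in $(\theta,\zeta)$. A certificate may be chosen with knowledge of the whole path, and no constraint links the certificates of different paths. Nevertheless they characterize nonanticipative feasibility up to the factor
\begin{equation}\label{eq:alpha}
\alpha:=23\,\kappa\,L\,\Lambda\,\ln(2K).
\end{equation}

\begin{theorem}[robust problem with certificates]\label{th:equiv}\leavevmode
\begin{itemize}
\item[(a)] If $\theta$ is feasible in \eqref{eq:RO}, then it has a nominal plan, and $(\theta,\xi)$ has a certificate for every $\xi\in\Xi$.
\item[(b)] If $\theta$ has a nominal plan, then the nonanticipative policy described below satisfies $\|z_k\|_1\le\alpha\,d_k(\theta)$ for all $k$, on every path $\xi$ for which $(\theta,\xi)$ has a certificate.
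\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $x(\cdot)$ be a feasible policy. Then $x(\bar\xi)$ is a nominal plan. Fix $\xi$ and $\ell$, and put
\[
F(\sigma):=z\bigl(\theta,x(\xi(\sigma)),\xi(\sigma)\bigr),\qquad \zeta^t:=\kappa_t\,\E[\sigma_tF(\sigma)]\quad(t\in T_\ell).
\]
By (i), the decisions before period $t$ do not depend on $\sigma_t$, so they contribute nothing to $\zeta^t$. Together with (ii), this gives the inclusion in \eqref{eq:cert}. Fix $k$, and let $g_i\in\R^{T_\ell}$ be a unit vector in the direction of $(\E[\sigma_tF_{ki}])_{t\in T_\ell}$. The sum in \eqref{eq:cert} is at most
\[
\kappa\,\E\sum_iF_{ki}\ip{g_i}{\sigma}\le\kappa\,d_k(\theta)\,\E\max_i|\ip{g_i}{\sigma}|\le\kappa\,d_k(\theta)\sqrt{2\ln(2m)}\le\tfrac32\kappa\sqrt\Lambda\,d_k(\theta).\qedhere
\]
\end{proof}

We now describe the policy, which never computes a certificate. Call block $k$ \emph{soft} if $d_k(\theta)>0$ and \emph{hard} otherwise. Rescale each soft block so that $\kappa\,d_k(\theta)=2$, and put
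\[
u^t:=B(\hat\xi_t-\hat\xi_{t-1}),\qquad \mu:=45L\Lambda .
\]
The policy keeps a plan for all periods, initially $\bar x$. In period $t$ a \emph{controller} selects $w^t\in\W_t$. The entries $x^t,\dots,x^H$ of the plan are changed so that $\sum_sA^sx^s$ increases by $w^t$, and $x^t$ is implemented. With $\delta^t:=\sum_{s\le t}(u^s+w^s)$, the final residual is $z(\theta,\bar x,\bar\xi)+\delta^H$.

The controller stores $\delta^t$ as $f+\sum_{\ell<L}a^\ell$, where all terms vanish on hard blocks. The vector $f$ lies in a tube whose radii $\tau_k$ can only grow. The account $a^\ell$ can be changed only when $2^\ell$ divides $t$. Initially $f$, $a^\ell$, $\tau^0$ and $y^0$ are zero, $r^0_k=1$, and each weight vector $\lambda^\ell_k\in\R^m$ equals $\mathbf 1/m$. In period $t$ the controller solves, over $w$, $f$, $\tau$ and the accounts of levels $\ell\le\ell(t)$,
\begin{equation}\label{eq:stage}
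\begin{aligned}
\min\quad&\sum_{k\text{ soft}}\Bigl(\mu\exp(\tau_k/\mu)+\sum_{\ell\le\ell(t)}r_k^{t-2^\ell}\sum_{i=1}^m\frac{(a^\ell_{ki})^2}{2\lambda^\ell_{ki}}\Bigr)\\
\text{s.t.}\quad&\delta^{t-1}+u^t+w-f-\sum_{\ell<L}a^\ell=0,\qquad w\in\W_t,\\
&\|f_k\|_1\le\tau_k,\quad\tau_k\ge\tau_k^{t-1},\quad|a^\ell_k|\le\lambda^\ell_k\qquad(k\text{ soft},\ \ell\le\ell(t)).
\end{aligned}
\end{equation}
Let $w^t,f^t,\tau^t$ be optimal, let $y^t$ be a multiplier of the equation, and put $r_k^t:=\exp(\tau_k^t/\mu)$. For each soft $k$ and each $\ell\le\ell(t)$, with $s=t-2^\ell$, the weights are then updated by
\begin{equation}\label{eq:upd}
\pi:=\frac{r_k^s}{r_k^t}\lambda_k^\ell+\Bigl(1-\frac{r_k^s}{r_k^t}\Bigr)\frac{\mathbf 1}m,\qquad
g:=\frac{(y_k^t-y_k^s)^2}{18\,(r_k^t)^2},\qquad
\lambda_k^\ell\leftarrow\frac{\pi(\mathbf 1+g)}{1+\ip{\pi}{g}}.
\end{equation}
If \eqref{eq:stage} is infeasible, the plan is left unchanged from then on.

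\begin{proposition}\label{pr:ctrl}
Suppose that $(\theta,\xi)$ has a certificate. Start the controller from its initial state in any period $t_0$, so that $\delta^t$ sums only over $s\ge t_0$. Then every problem \eqref{eq:stage} is solvable, and $\tau_k^t\le\mu\ln(2K)$ for all soft $k$ and all $t$.
\end{proposition}

The proof is in Appendix~\ref{a:ctrl}. The weights are probability vectors, so $\|a_k^\ell\|_1\le1$ at all times. Since $\Lambda\ln(2K)\ge2$ and $\kappa\ge2$,
\begin{equation}\label{eq:dev}
\tau_k^t\le\mu\ln(2K)\quad\Longrightarrow\quad\|\delta_k^t\|_1\le\mu\ln(2K)+L\le(\alpha-1)\,d_k(\theta).
\end{equation}
On hard blocks $\delta^t_k=0$. Adding the nominal residual proves Theorem~\ref{th:equiv}(b).

\subsection{Product uncertainty case}

Let $\Xi=\Xi^1\times\dots\times\Xi^H$, with arbitrary factors. Take any $\bar\xi\in\Xi$, for instance one extra sampled path, and put $\hat\xi_t:=(\xi^1,\dots,\xi^t,\bar\xi^{t+1},\dots,\bar\xi^H)$. Let $\xi(\sigma)$ equal $\xi$ on the windows with $\sigma_t=1$, and $\bar\xi$ elsewhere. Definition~\ref{de:dist} then holds with $\kappa=2$. Hence
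\begin{equation}\label{eq:prod}
\alpha=46\,L\,(3+\ln m)\ln(2K),
\end{equation}
and no description of $\Xi$ is needed.

To choose the design, draw independent paths $\xi^{(1)},\dots,\xi^{(N)}$ from a distribution $\Pr$ on $\Xi$. The periods may be dependent in any way. The scenario with certificates problem is
\begin{equation}\label{eq:swc}
\min\bigl\{c^\top\theta:\ \theta\in\Theta\text{ has a nominal plan, and each }(\theta,\xi^{(j)})\text{ has a certificate}\bigr\}.
\end{equation}
Apart from the constraint $\theta\in\Theta$, it is a second-order cone program of polynomial size. The next result holds for any forecaster in this paper, not only in the product case.

\begin{theorem}[sample complexity]\label{th:swc}
Assume that \eqref{eq:swc} has a unique optimal design $\hat\theta$ for every finite multisample. Let $\epsilon,\beta\in(0,1)$ and
\[
N\ge\frac{\mathrm e}{\mathrm e-1}\,\frac1\epsilon\Bigl(n_0+\ln\frac1\beta\Bigr).
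\]
Then $c^\top\hat\theta\le\RO$. Moreover, with confidence at least $1-\beta$, the nonanticipative policy of Theorem~\ref{th:equiv} satisfies $\|z_k\|_1\le\alpha\,d_k(\hat\theta)$ for all $k$ on a set of paths of probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{th:equiv}(a). Condition on $\bar\xi$. The designs with a nominal plan form a closed convex set. The forecasts do not depend on $\theta$, so the set $\Theta(\xi)$ of designs with a certificate for $\xi$ is convex. It is closed because \eqref{eq:cert} bounds the certificates. The scenario theorem \cite{CG,Ca} states that, for such constraints in $\R^{n_0}$ and a unique solution, $\Pr\{\xi:\hat\theta\notin\Theta(\xi)\}$ exceeds $\epsilon$ with probability at most $\sum_{j<n_0}\binom Nj\epsilon^j(1-\epsilon)^{N-j}$. For the stated $N$ this is at most $\beta$ \cite{ATLR}. Now apply Theorem~\ref{th:equiv}(b).
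\end{proof}

\subsection{Extension to the coupled uncertainty case}

If $\Xi$ couples the periods, the optimal policy can infer future values from past ones. Replacing $\Xi$ by a product set may then raise the optimal value by an unbounded factor, as Example~\ref{ex:gap} shows if one imposes $\xi^2=\xi^1$ instead. The forecaster must compete with every such inference. Let
\[
\mathbb B:=\{v\in(\R^{m'})^{K'}:\ \|v_k\|_1\le1\text{ for all }k\}.
\]

\begin{definition}
The set $\Xi$ is \emph{admissible of size} $(K',m')$ if we are given $\bar\xi\in\Xi$, a subspace $E\subseteq(\R^{m'})^{K'}$ and a linear map $P$ such that
\begin{itemize}
\item[(A1)] $\Xi\subseteq\bar\xi+P(E\cap\mathbb B)$;
\item[(A2)] for each $S\in\mathbb B$ with $S\ge0$, the set $\Xi$ contains a translate of $\frac12P\{v\in E:|v|\le S\}$.
\end{itemize}
\end{definition}

The definition does not mention the periods, so it places no restriction on the coupling.

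\begin{proposition}\label{pr:sets}
The following bounded sets are admissible, with size polynomial in their description:
\begin{itemize}
\item[(a)] $\{\xi:\|G_k(\xi-\bar\xi)\|_1\le1\ \forall k\}$, which includes symmetric polytopes given by inequalities and budgeted sets;
\item[(b)] intersections of concentric ellipsoids $\{\xi:\|G_k(\xi-\bar\xi)\|_2\le1\ \forall k\}$;
\item[(c)] packing polytopes $\{\xi\ge0:G\xi\le\mathbf 1\}$ with $G\ge0$;
\item[(d)] affine images of Cartesian products of admissible sets, hence Minkowski sums of such sets, and all polytopes given by their vertices.
\end{itemize}
\end{proposition}

\begin{proof}
In (a)--(c) we give an injective linear map $\xi-\bar\xi\mapsto v$, and let $E$ be its range and $P$ its inverse.

(a) Take $v_k=G_k(\xi-\bar\xi)$.

(b) Averaging over four-wise independent signs gives a matrix $\Psi$ with quadratically many rows such that $\|x\|_2/\sqrt3\le\|\Psi x\|_1\le\|x\|_2$ \cite{Be}. Take $v_k=\Psi G_k(\xi-\bar\xi)$, and note that $\sqrt3/2<1$.

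(c) Take $\bar\xi=0$ and $v_{ki}=G_{ki}\xi_i$. Given $S$, put $\rho_i:=\min\{S_{ki}/G_{ki}:G_{ki}>0\}$. Then $G\rho\le\mathbf 1$. If $v\in E$ and $|v|\le S$, then $\frac12\rho+\frac12Pv\in[0,\rho]\subseteq\Xi$.

(d) For a product, concatenate the blocks. For an image, compose $P$ with the linear part of the map. A polytope given by vertices is an affine image of a simplex of type (c).
\end{proof}

The forecaster chooses a point of largest weighted entropy among those that explain the observations. Write $v_k=p_k^+-p_k^-$, where $p_k=(p_k^+,p_k^-)$ is a probability vector in $\R^{2m'}$, and denote this map by $v(p)$. Its range is $\mathbb B$. Let $\mathcal P_t$ be the polytope of all $p$ such that $v(p)\in E$ and $\bar\xi+Pv(p)$ agrees with $\xi$ in periods $1,\dots,t$. It is nonempty by (A1). For $t=0,\dots,H$ put
\begin{equation}\label{eq:fore}
p^t:=\arg\min_{p\in\mathcal P_t}\ \sum_k\omega_k^t\sum_{i=1}^{2m'}p_{ki}\ln(2m'p_{ki}),\qquad\hat\xi_t:=\bar\xi+Pv(p^t).
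\end{equation}
The weights start at $\omega^0=\omega^1=\mathbf 1$. When a window ends, they increase on the blocks that moved during it:
\begin{equation}\label{eq:omega}
\omega_k^{s+1}:=\omega_k^s+\frac1M\sum_{t:\,t^+=s}\omega_k^{t-1}h_k^t,\qquad
h_k^t:=\Bigl\|\sqrt{p_k^{t^+}}-\sqrt{p_k^{t-1}}\Bigr\|_2^2,\qquad M:=2L\ln(2m').
\end{equation}
Each $p^0_k$ is uniform, so $\hat\xi_0=\bar\xi$.

\begin{theorem}[coupled uncertainty case]\label{th:fore}
On an admissible set, the forecaster \eqref{eq:fore} has distortion
\[
\kappa=64\,L^2\ln(2K')\ln(2m')\Bigl(1+\sqrt{2\ln(4K'm')}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{a:fore}. We can now state the main result. It concerns the \emph{minimax form} of \eqref{eq:RO}, in which $\theta=\gamma\ge0$ is the objective, $b$ is constant, and each $d_k(\gamma)$ is either $0$ or $\gamma$. A policy must satisfy the equations, and its cost on a path is the largest $\|z_k\|_1$.

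\begin{theorem}[polylogarithmic approximation]\label{th:main}
Consider the minimax form with $\RO<\infty$, and let $\Xi$ be a product set or an admissible set. For any tolerance $\gamma_0>0$ there is a nonanticipative policy that, on every path in $\Xi$, satisfies the equations and costs at most
\[
4\alpha\max\{\RO,\gamma_0\}.
\]
Along a path it solves one linear program, at most $H$ programs \eqref{eq:fore}, and at most $H+1+\log_2\max\{1,\RO/\gamma_0\}$ programs \eqref{eq:stage}. If $H,K,m,K',m'\le n$, then $\alpha=O(\log^3n)$ for product sets and $\alpha=O(\log^{15/2}n)$ for admissible sets.
\end{theorem}

\begin{proof}
Let $\bar x$ minimize the cost on the path $\bar\xi$. That cost is at most $\RO$. Run the controller with $\gamma=\gamma_0$. If the solution of \eqref{eq:stage} has some $\tau_k>\mu\ln(2K)$, discard it, double $\gamma$, and restart the controller in the same period. Keep the corrections already made, and do not restart the forecaster.

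Solvability of \eqref{eq:stage} depends only on the hard blocks (Appendix~\ref{a:ctrl}), so it holds for every $\gamma$. By Theorem~\ref{th:equiv}(a) and Proposition~\ref{pr:ctrl}, a run with $\gamma>\RO$ is never interrupted. The last value of $\gamma$ is therefore at most $\max\{\gamma_0,2\RO\}$, which bounds the number of restarts. The values used sum to at most $4\max\{\RO,\gamma_0\}$. By \eqref{eq:dev}, each run adds at most $(\alpha-1)\gamma$ to the cost.
\end{proof}

The policy does not need the value $\RO$ and does not compute it. Components of the uncertainty that are never observed can be assigned to a last period without decisions, so partial observation is also covered.

\section{Lower Bounds for Decision Rules and Sampling Methods}\label{s:lower}

A standard trace argument shows that affine rules cannot give Theorem~\ref{th:main}.

\begin{proposition}[affine rules]
For every power of two $n$ there is a minimax problem, with $2n$ variables and a polytope $\Xi$ with at most $4n$ vertices, on which every affine rule costs at least $\frac12\sqrt n\,\RO$.
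\end{proposition}

\begin{proof}
Let $U$ be orthogonal with entries $\pm n^{-1/2}$, and let $\Xi$ be the convex hull of the columns of $\pm I$ and $\pm U$. Take $H=1$, the equation $x'+Ux''=\xi$, and the cost $\|x'\|_1+\|x''\|_1$. Then $\RO\le1$. By symmetry, an affine rule of worst-case cost $\gamma$ may be taken linear, say $x'=X'\xi$ and $x''=X''\xi$ with $X'+UX''=I$. The columns of $X'U$ and $X''$ have $\ell_1$ norm at most $\gamma$. Hence $n=\operatorname{tr}(U^\top X'U)+\operatorname{tr}(UX'')\le2\sqrt n\,\gamma$.
\end{proof}

A \emph{path-sampling method} receives the matrices of the problem and $N$ independent paths, and returns a measurable nonanticipative policy. It may randomize and use unlimited computation. The next theorem shows that the order of \eqref{eq:prod} cannot be improved, even if $N$ grows as a small power of the problem size.

\begin{theorem}[lower bound for path sampling]\label{th:lower}
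There is a constant $c_0>0$ with the following property. For every $n\ge2$ there are matrices of a minimax problem with $H,K,m\le2^{O(n)}$ such that, for every path-sampling method with $N\le2^{n-2}$, there is a distribution on which the method fails with probability greater than $1/2$. Failure means that, on a fresh path, the policy violates an equation or costs more than $c_0n^3\,\RO$. Here $\Xi$ is the product of the marginal supports.
\end{theorem}

The proof is in Appendix~\ref{a:lower}. The restriction to two-sided constraints is also needed in Theorem~\ref{th:swc}.

\begin{proposition}[one-sided constraints]
Suppose that $x\in\R^n_+$ is chosen before $\xi$ is seen, must satisfy $x\ge\xi$, and costs $\sum_ix_i$. For every method using $N\le n/4$ samples there is a distribution with robust optimum $4N$ on which, with probability greater than $1/2$, the method is infeasible or pays more than $(n-N)/4$.
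\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $4N$ coordinate vectors, chosen at random. With probability at least $3/4$, the fresh vector was not sampled. It is then uniform among at least $n-N$ coordinate vectors, and a decision of cost at most $(n-N)/4$ covers at most a quarter of them. The failure probability is at least $9/16$ on average, hence for some choice of the support.
\end{proof}

\section{An Example: Inventory Management with Cumulative Orders}\label{s:inv}

In the test problem of \cite{MBDT}, an order $o^t\ge0$ is placed before the demand $\xi^t$ is seen. The stock follows $s^{t+1}=s^t+o^t-\xi^t$, and cumulative orders lie in given intervals, which also bound the single orders. The cost is $\sum_t(o^t+\max\{10s^t,-11s^t\})$. Up to a factor $1.1$, a bound on this cost is the single block $\sum_t(|o^t|+10|s^t|)\le\gamma$, and each interval is another block.

The design is $(o^1,\gamma)$. For a box of demands, Theorem~\ref{th:swc} thus applies with $n_0=2$, for every horizon and every joint law. By Theorem~\ref{th:fore}, the box can be replaced by autoregressive demands driven by budgeted shocks, or by the convex hull of past demand records.

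The factor $\alpha$ also widens the order intervals. If they cannot be relaxed, the factor can be moved to the uncertainty set. Suppose that a nominal plan satisfies the constraints with $d_k/2$ in place of $d_k$, and that the design is feasible for $\Xi$ dilated by $2\alpha$ about $\bar\xi$. Run the policy on the dilated path and divide its corrections by $2\alpha$. By \eqref{eq:dev}, all constraints then hold exactly on $\Xi$. We report no computations: for the five-stage instance of \cite{MBDT} our constants are too large to be informative.

\section{Conclusions}\label{s:conc}

For two-sided constraints, nonanticipativity can be replaced by a convex condition on single paths at a polylogarithmic price. This gives a tractable near-optimal policy for the usual uncertainty sets, with arbitrary coupling between periods, and a scenario method whose sample size does not depend on the horizon.

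The results require fixed recourse and additive uncertainty, so they do not cover the general convex model of \cite{MBDT}. The exponent $3$ is optimal for path sampling on product sets. We do not claim that the exponent $15/2$ is optimal, and we do not know whether Theorem~\ref{th:main} holds for every convex uncertainty set.

\appendix

\section{Proof of Proposition \ref{pr:ctrl}}\label{a:ctrl}

We first analyze one account on one block. Let $\clip$ denote entrywise projection onto $[-1,1]$.

\begin{lemma}\label{le:path}
Let $y_0=0,y_1,\dots,y_J\in\R^m$ and $1=r_0\le\dots\le r_J\le r$ satisfy $\|y_j\|_\infty\le r_j$. Write $\Delta y_j:=y_j-y_{j-1}$. Starting from $\lambda_0=\mathbf 1/m$ and $a_0=0$, put
\begin{gather*}
\pi_j=\frac{r_{j-1}}{r_j}\lambda_{j-1}+\Bigl(1-\frac{r_{j-1}}{r_j}\Bigr)\frac{\mathbf 1}m,\qquad
g_j=\frac{(\Delta y_j)^2}{18r_j^2},\qquad\bar g_j=\ip{\pi_j}{g_j},\\
\lambda_j=\frac{\pi_j(\mathbf 1+g_j)}{1+\bar g_j},\qquad a_j=\lambda_{j-1}\clip(y_j/r_{j-1}).
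\end{gather*}
Then, with $S^2:=\max_i\sum_j(\Delta y_{ji})^2$,
\[
\sum_{j=1}^J\ip{a_j-a_{j-1}}{y_j}\ge\frac{S^2}{8r}-\frac92\Lambda r .
\]
\end{lemma}

\begin{proof}
Put $G:=\sum_jr_j\bar g_j$. Since $g_{ji}\le1$, concavity of the logarithm gives
\[
r_j\ln(m\lambda_{ji})\ge r_{j-1}\ln(m\lambda_{j-1,i})+\tfrac12r_jg_{ji}-r_j\bar g_j .
\]
Sum over $j$, use $\lambda_{Ji}\le1$, and maximize over $i$ to obtain
\begin{equation}\label{eq:G}
G\ge\frac{S^2}{36r}-r\ln m .
\end{equation}

Next let $b_j:=\pi_jy_{j-1}/r_j$, which approximates $a_{j-1}$. We have
\[
\ip{b_j}{\Delta y_j}=\frac1{2r_j}\ip{\pi_j}{y_j^2-y_{j-1}^2}-9r_j\bar g_j .
\]
Since $\pi_{j+1}\ge(r_j/r_{j+1})\,\pi_j/(1+\bar g_j)$ and $|y_j|\le r_j$,
\[
\Bigl\langle\frac{\pi_j}{r_j}-\frac{\pi_{j+1}}{r_{j+1}},y_j^2\Bigr\rangle
\le r_j\Bigl(1-\frac{r_j^2}{r_{j+1}^2(1+\bar g_j)}\Bigr)\le2(r_{j+1}-r_j)+r_j\bar g_j .
\]
Summation by parts therefore yields
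\begin{equation}\label{eq:b}
\sum_j\ip{b_j}{\Delta y_j}\le\tfrac12r+\tfrac12(2r+G)-9G=\tfrac32r-\tfrac{17}2G .
\end{equation}

We now bound the approximation error. We have $b_1=a_0=0$. For $1\le j<J$, each entry of $\clip(y_j/r_{j-1})-y_j/r_{j+1}$ has modulus at most $1-r_{j-1}/r_{j+1}$. Moreover,
\[
r_{j+1}(\pi_{j+1}-\lambda_{j-1})=(r_{j+1}-r_{j-1})(\mathbf 1/m-\lambda_{j-1})+r_j(\lambda_j-\pi_j),
\qquad\|\lambda_j-\pi_j\|_1\le2\bar g_j .
\]
Hence $r_{j+1}\|a_j-b_{j+1}\|_1\le3(r_{j+1}-r_{j-1})+2r_j\bar g_j$. As $\|\Delta y_{j+1}\|_\infty\le2r_{j+1}$, replacing $b_j$ by $a_{j-1}$ in \eqref{eq:b} adds at most $12r+4G$. With \eqref{eq:G},
\[
\sum_j\ip{a_{j-1}}{\Delta y_j}\le\tfrac{27}2r-\tfrac92G\le\tfrac92\Lambda r-\frac{S^2}{8r}.
\]
Finally, $\sum_j\ip{a_j-a_{j-1}}{y_j}=\ip{a_J}{y_J}-\sum_j\ip{a_{j-1}}{\Delta y_j}$, and $\ip{a_J}{y_J}\ge0$.
\end{proof}

\paragraph{Solvability.}
Certificates vanish on hard blocks. Adding them along the partition (W3) gives an element of $\sum_{s\ge t}u^s+\W_t$ that vanishes on hard blocks. Subtracting the corresponding element for $t+1$ (zero if $t=H$) gives such an element of $u^t+\W_t$. The soft blocks can be absorbed in $f$ by enlarging $\tau$, so \eqref{eq:stage} is feasible. Its sublevel sets are compact and its constraints are polyhedral. Hence a solution and a multiplier exist.

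\paragraph{Optimality conditions.}
For $t<t_0$ set $y^t=0$ and keep the initial state, which is consistent with \eqref{eq:upd}. Minimizing the Lagrangian of \eqref{eq:stage} over $w$, over the accounts, and over $(f,\tau)$ gives $y^t\perp\W_t$ and, for soft $k$ and $\ell\le\ell(t)$,
\[
a_k^\ell=\lambda_k^\ell\clip\bigl(y_k^t/r_k^{t-2^\ell}\bigr),\qquad
\ip{f_k^t}{y_k^t}=\tau_k^t\|y_k^t\|_\infty,\qquad\|y_k^t\|_\infty\le r_k^t .
\]
Here $\lambda_k^\ell$ is the weight before the update, and the last inequality is an equality if $\tau_k^t>\tau_k^{t-1}$. By convexity of the exponential,
\[
\ip{f_k^t-f_k^{t-1}}{y_k^t}\ge(\tau_k^t-\tau_k^{t-1})\,r_k^t\ge\mu\,(r_k^t-r_k^{t-1}).
\]
For each $k$ and $\ell$, Lemma~\ref{le:path} applies to $y_j=y_k^{j2^\ell}$, $r_j=r_k^{j2^\ell}$ and $r=r_k^H$. Let $S_{k\ell}$ be the corresponding value of $S$.

\paragraph{Two estimates of one sum.}
Let $\Sigma:=\sum_t\ip{u^t}{y^t}$. Since $y^t\perp w^t$, we have $\Sigma=\sum_t\ip{\delta^t-\delta^{t-1}}{y^t}$. Hard blocks contribute nothing to this expression. With $k$ ranging over soft blocks,
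\begin{equation}\label{eq:low}
\Sigma\ge\mu\sum_k(r_k^H-1)+\sum_{k,\ell}\Bigl(\frac{S_{k\ell}^2}{8r_k^H}-\frac92\Lambda r_k^H\Bigr).
\end{equation}
On the other hand, by (W2), $y^s$ is the sum of $y^t-y^{t^-}$ over all $t$ whose window contains $s$. Both $y^t$ and $y^{t^-}$ are orthogonal to $\W_t$, and $\zeta^t\in\sum_{s=t}^{t^+}u^s+\W_t$. Therefore
\begin{equation}\label{eq:up}
\Sigma=\sum_t\Bigl\langle\sum_{s=t}^{t^+}u^s,\ y^t-y^{t^-}\Bigr\rangle
=\sum_\ell\sum_{t\in T_\ell}\ip{\zeta^t}{y^t-y^{t-2^\ell}}\le3\sqrt\Lambda\sum_{k,\ell}S_{k\ell}.
\end{equation}
The last step uses the Cauchy--Schwarz inequality in each row, \eqref{eq:cert}, and $\kappa\,d_k=2$. Since $3\sqrt\Lambda\,S-S^2/(8r)\le18\Lambda r$, inequalities \eqref{eq:low} and \eqref{eq:up} give
\[
\mu\sum_k(r_k^H-1)\le\tfrac{45}2L\Lambda\sum_kr_k^H=\frac\mu2\sum_kr_k^H .
\]
Thus $\sum_kr_k^H\le2K$, and $\tau_k^t\le\tau_k^H\le\mu\ln(2K)$.\qed

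\section{Proof of Theorem \ref{th:fore}}\label{a:fore}

\paragraph{The revisions are small in Hellinger distance.}
Let $\Phi_t$ be the objective in \eqref{eq:fore} and $\Phi_t^*$ its minimum. The inner sum in \eqref{eq:fore} lies in $[0,\ln(2m')]$, the weights increase, and the sets $\mathcal P_t$ decrease. Hence $\Phi_t\le\Phi_{t+1}$ and
\[
0\le\Phi_0^*\le\dots\le\Phi_H^*\le\ln(2m')\,\|\omega^{H+1}\|_1 .
\]
Since $x\ln x$ has slope $-\infty$ at zero, the support of $p^t$ contains that of every $p\in\mathcal P_t$. First-order optimality then gives the Pythagorean inequality of \cite{Cs},
\[
\Phi_t(p)-\Phi_t^*\ge\sum_k\omega_k^t\,\mathrm{KL}(p_k\,\|\,p_k^t)\ge\sum_k\omega_k^t\Bigl\|\sqrt{p_k}-\sqrt{p_k^t}\Bigr\|_2^2\qquad(p\in\mathcal P_t).
\]
Applying it in period $t-1$ with $p=p^{t^+}$, we get $\sum_k\omega_k^{t-1}h_k^t\le\Phi_{t^+}^*-\Phi_{t-1}^*$. Windows of one level are disjoint, so their right-hand sides sum to at most $\Phi_H^*$. Summing \eqref{eq:omega} over all levels,
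\[
\|\omega^{H+1}\|_1\le K'+L\Phi_H^*/M\le K'+\tfrac12\|\omega^{H+1}\|_1 .
\]
So $\omega_k^{H+1}\le2K'$. By \eqref{eq:omega}, $\omega_k^{t^++1}\ge\omega_k^{t-1}(1+h_k^t/M)$, and by (W1) these inequalities can be chained within a level:
\[
\prod_{t\in T_\ell}(1+h_k^t/M)\le2K'.
\]
As $h_k^t/M\le2$ and $\ln(1+x)\ge x/2$ on $[0,2]$, we conclude that, for all $k$ and $\ell$,
\begin{equation}\label{eq:Q}
\sum_{t\in T_\ell}h_k^t\le Q:=4L\ln(2m')\ln(2K').
\end{equation}

\paragraph{Their square function is small.}
Define, entrywise,
\[
D^\ell:=\Bigl(\sum_{t\in T_\ell}\bigl(\sqrt{p^{t^+}}-\sqrt{p^{t-1}}\bigr)^2\Bigr)^{1/2},\qquad q:=\max_t\sqrt{p^t}.
\]
By \eqref{eq:Q}, $\|D_k^\ell\|_2\le\sqrt Q$. By (W3), $q\le\sqrt{p^H}+\sum_\ell D^\ell$, so $\|q_k\|_2\le1+L\sqrt Q\le2L\sqrt Q$.

Now fix $\ell$. For $t\in T_\ell$ let $\Delta^t:=v(p^{t^+})-v(p^{t-1})\in E$, and put $S:=(\sum_{t\in T_\ell}(\Delta^t)^2)^{1/2}$. Since $|p^{t^+}-p^{t-1}|\le2q\,|\sqrt{p^{t^+}}-\sqrt{p^{t-1}}|$, the triangle and Cauchy--Schwarz inequalities give
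\begin{equation}\label{eq:S}
\|S_k\|_1\le2\ip{q_k}{D_k^\ell}\le4LQ .
\end{equation}

\paragraph{They can be replayed with random signs inside $\Xi$.}
Let $\nu:=\sqrt{2\ln(4K'm')}$. For $t\in T_\ell$, let $\chi_t$ be the indicator of the event that all partial sums of $\sum_{s\in T_\ell}\sigma_s\Delta^s$ that end before $t$ are bounded in modulus by $\nu S$. It depends only on the signs before $t$. By Hoeffding's maximal inequality, a given entry ever exceeds its bound with probability at most $2\exp(-\nu^2/2)=1/(2K'm')$. Hence $\E\chi_t\ge1/2$.

The stopped sum $V(\sigma):=\sum_{t\in T_\ell}\chi_t\sigma_t\Delta^t$ lies in $E$ and satisfies $|V(\sigma)|\le(1+\nu)S$. Put $R:=4LQ(1+\nu)$. By \eqref{eq:S} and (A2), there is a vector $\xi^\circ$ such that
\[
\xi(\sigma):=\xi^\circ+\frac1{2R}PV(\sigma)\in\Xi\qquad\text{for all }\sigma .
\]
The path $P\Delta^s=\hat\xi_{s^+}-\hat\xi_{s-1}$ vanishes before period $s$. So the periods of $\xi(\sigma)$ before $t$ involve only the terms with $s<t$, and these do not depend on $\sigma_t$. This is property (i). Finally,
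\[
\E[\sigma_t\xi(\sigma)]=\frac{\E\chi_t}{2R}\,(\hat\xi_{t^+}-\hat\xi_{t-1}),
\]
which is property (ii) with $\kappa_t\le4R=\kappa$.\qed

\section{Proof of Theorem \ref{th:lower}}\label{a:lower}

The notation of this appendix is local. Put $h:=2^n$. We use two classical facts.
\begin{itemize}
\item Kashin's theorem \cite{Ka,LV}: there are an absolute constant $C$ and a matrix $\Phi=[I\ \ U]$, with $U\in\R^{h\times h}$ orthogonal, such that every $v\in\R^h$ equals $\Phi f$ for some $f$ with $\|f\|_\infty\le C\|v\|_2/\sqrt h$.
\item Hilbert's inequality: the matrix with entries $1/(j-i)$ off the diagonal, and zero on it, has spectral norm at most $\pi$.
\end{itemize}

\paragraph{The problem.}
It consists of $2^n$ copies of a subproblem, which run simultaneously with separate variables. Its cost is the largest of their costs. Time is divided into phases $(p,q)\in\{1,\dots,n\}^2$, in lexicographic order, each with $2h$ periods. One final period follows.

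Let $k,l$ range over $\{0,1\}^n$. In phase $(p,q)$, let $a$ and $b$ range over bit strings of lengths $p-1$ and $q-1$. Write $k\succ a$ if $k$ starts with $a$. In the $j$th period of the phase, vectors $\xi^j_{pqab}\in\R^h$ are observed. There are decisions $x_{pqab}\in\R^h$, whose $i$th entries are chosen in the $i$th period of the phase, and decisions $f_{pqkl}\in\R^{2h}$, chosen in its last period. They must satisfy
\begin{equation}\label{eq:phase}
\Phi\sum_{k\succ a,\ l\succ b}f_{pqkl}=x_{pqab}+\sum_{j=1}^{2h}\xi^j_{pqab}\qquad\text{for all }a,b .
\end{equation}
The cost of the subproblem is the largest of the loads
\[
\mathrm{load}_k:=\sum_{p=1}^n2^{n-p+1}\sum_l\sum_{i=1}^{2h}\max_q|f_{pqkl,i}| .
\]
For $f\in\R^n$, we have $\|f\|_\infty=\min\{\sum_s|g_s|:f=\sum_{s\in\{-1,1\}^n}g_ss\}$. With the variables $g$ chosen in the final period, the problem is in minimax form, and $H,K,m\le2^{O(n)}$.

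A \emph{script} consists of strings $k^*,l_1^*,\dots,l_n^*\in\{0,1\}^n$ and vectors $\eta_{pq}\in[-1,1]^h$. In phase $(p,q)$, the \emph{active} pair $(a,b)$ is the one with $k^*\succ a$ and $l_p^*\succ b$. The path of the script has $\xi^j_{pqab,i}=\eta_{pq,i}/(j-i)$ if $(a,b)$ is active and $i<j$, and zero entries otherwise. Give each copy a script. The distribution picks a copy uniformly, follows its script there, and is zero in the other copies.

\paragraph{Upper bound on $\RO$.}
Within a copy, a path of the product set $\Xi$ is the path of its script with some periods replaced by zero. In phase $(p,q)$, let $\chi_j=1$ if the $j$th observation is nonzero, and $\chi_j=0$ otherwise. For the active pair choose $x_i=\eta_{pq,i}\sum_{j<i}\chi_j/(j-i)$, which is nonanticipative. The right-hand side $v$ of \eqref{eq:phase} then has entries $\eta_{pq,i}\sum_{j\ne i}\chi_j/(j-i)$. Thus $\|v\|_2\le\pi\sqrt{2h}$, and $v=\Phi f$ with $\|f\|_\infty\le\sqrt2\,\pi C$.

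Set $f_{pqkl}=2^{p-n}f$ for $l=l_p^*$ and for the $2^{n-p}$ strings $k$ that first differ from $k^*$ in bit $p$. Set all other decisions of the phase to zero. Each $k$ is used for at most one $p$ and one $l$. Hence
\[
\RO\le4h\sqrt2\,\pi C\le18\,Ch .
\]

\paragraph{Each phase is expensive for the method.}
Draw the scripts independently and uniformly. With probability at least $3/4$, the fresh path belongs to a copy that was not sampled. Condition on such a copy, on the sample, and on the randomness of the method. The script of this copy is still uniform, and the policy is deterministic.

In phase $(p,q)$ the active right-hand side has entries $v_i=x_i+D_i\eta_{pq,i}$, where $D_i=\sum_{j=i+1}^{2h}1/(j-i)\ge\ln h$. The entry $x_i$ is fixed before $\eta_{pq,i},\dots,\eta_{pq,h}$ affect any observation. So $v$ has a density bounded by $(2\ln h)^{-h}$.

A representation $v=\Phi f$ of least $\ell_1$ norm can be chosen with at most $h$ nonzero entries, and the columns of $\Phi$ are unit vectors. Therefore $\{\Phi f:\|f\|_1\le R\}$ has volume at most $\binom{2h}h(2R)^h/h!\le(8\mathrm eR/h)^h$. Take $R:=h\ln h/(8\mathrm e)$. Outside an event of probability at most $2^{-h}$, equation \eqref{eq:phase} for the active pair forces
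\begin{equation}\label{eq:R}
\sum_{k\succ a,\ l\succ b}\|f_{pqkl}\|_1\ge R .
\end{equation}

\paragraph{These costs add up in one load.}
Let $\Gamma:=n^2R/16$. Let $\mathcal G_{pq}$ be the event that the equations hold up to the end of phase $(p,q)$ and that all loads, computed with later decisions set to zero, are at most $\Gamma$. Put
\[
Y_{pq}:=2^{n-p+1}\sum_l\|f_{pqk^*l}\|_1,
\]
where $l$ ranges over the strings that first differ from $l_p^*$ in bit $q$. For fixed $p$ these sets of strings are disjoint, and the events $\mathcal G_{pq}$ decrease with time. Considering $\mathrm{load}_{k^*}$ after the last phase in which $\mathcal G_{pq}$ holds, we get $\sum_{p,q}\mathbf 1_{\mathcal G_{pq}}Y_{pq}\le\Gamma$.

Bits $p,\dots,n$ of $k^*$ and bit $q$ of $l_p^*$ affect no observation up to the end of phase $(p,q)$. Averaging over them turns $Y_{pq}$ into one half of the sum in \eqref{eq:R}. Let $\rho$ be the probability that the policy satisfies all equations and costs at most $\Gamma$. That event is contained in every $\mathcal G_{pq}$, so
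\[
\Gamma\ge\tfrac12n^2R\,(\rho-2^{-h}),\qquad\text{and hence}\qquad\rho\le\tfrac18+2^{-h}\le\tfrac14 .
\]
Averaged over the scripts, the policy is thus infeasible or costs more than $\Gamma$ with probability at least $9/16$. The same holds for some fixed choice of scripts. Since $\Gamma=n^3h\ln2/(128\,\mathrm e)$ and $\RO\le18\,Ch$, the theorem follows.\qed

\end{document}
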